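# Dichotomies for Incomplete Dense-Time Information in RDF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify all extensions of rational difference constraints by finitely many Boolean combinations of inequalities $x-y\le c$. Satisfiability reduces in polynomial time to mean-payoff games if one of six explicit operations preserves the new relations, and it is NP-complete otherwise. When Horn clauses are also available, a similar dichotomy, with three operations, covers relations that mention absolute dates. Both results give dichotomies for certain answers in RDF$^i$, for connected yes/no AND–UNION–FILTER queries without repeated predicates.

## 1. INTRODUCTION

Databases with unknown values have been studied since [12]. Time is a standard source of such values: the date of an event is often known only through bounds on its distance from other events. Computing certain answers over such data is coNP-complete in general [24, 15].

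[20, 21] develop this model for RDF. In the resulting framework, RDF$^i$, unknown property values are constrained by a formula of a constraint language. One of the languages considered is dePCL, the language of difference constraints over $\mathbb Q$. [20] shows that the certainty problem for dePCL is coNP-complete and asks for tractable classes.

Behind this lies a basic question of temporal reasoning. An answer fails to be certain when the unknown dates can be chosen so that every match of the query violates its filter. The dates must then satisfy a simple temporal network [11] together with many copies of the negated filter. So we need to know *which relations can be added to simple temporal networks without making them hard*. Several such families are known [14, 16, 18, 19, 6], but, to the best of our knowledge, no complete list is known for dense time. The answer is sensitive to boundary points. Changing one $<$ to $\le$, or allowing $\ne$, can make a problem NP-complete.

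### 1.1 Contributions

First, we give the complete list for *relative* relations, those defined by arbitrary Boolean combinations of inequalities $x-y\le c$. There are exactly six maximal classes. Each reduces in polynomial time to mean-payoff games, and every finite set of relative relations that lies in none of them is NP-complete (Theorem 4.7). Four of the classes contain disequations and are closed under neither maximum nor minimum. Two of these require a new algorithm, which builds a solution out of polynomially many relaxed solutions.

Second, we allow relations that mention absolute dates. For networks that may also contain the Horn clauses of [14, 16], there are exactly three maximal classes (Theorem 4.8). Both criteria are decidable.

Third, we transfer the results to RDF$^i$ (Theorem 5.4). The upper bounds hold for unions of filtered conjunctive patterns. The matching lower bounds hold query by query, for connected yes/no queries without repeated predicates. Filters with absolute dates over networks *without* Horn clauses are not fully classified here.

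The rest of the paper is organized as follows. Sections 2 and 3 define the constraint languages and the operations. Section 4 gives the classification, and Section 5 applies it to certain answers. Sections 6 and 7 cover related and future work. All proofs are in the Appendix.

## 2. CONSTRAINT LANGUAGES

Variables range over $\mathbb Q$, and numbers are written in binary. The symbol $x_0$ stands for the constant $0$.

An *atom* is a formula $x_i-x_j\le c$ or $x_i-x_j<c$ with $i\neq j$ and $c\in\mathbb Q$. It is *relative* if $i,j\ne0$. An *equation* is a formula $\ell=0$, where $\ell(x)=x_i-x_j-c$, and its solution set is a *wall*. A *Horn clause* is a disjunction of negated equations and at most one atom.

A *relation* is a subset of $\mathbb Q^n$ given by a Boolean combination of atoms. It is *relative* if all these atoms are. A relative relation that contains $a$ also contains $a+t$, obtained by adding $t$ to every coordinate.

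The *walls of $R$* are those that bound the atoms in its formula. A *cell* is a maximal nonempty set on which the function $\ell$ of each such wall has constant sign. Every cell is a conjunction of atoms, and $R$ is a union of cells. We write $\overline R$ for the topological closure of $R$ in $\mathbb Q^n$.

DEFINITION 2.1. *Let $\Gamma$ be a finite set of relations. $SAT(\Gamma)$ is the satisfiability problem for conjunctions of atoms and constraints $R(\bar x)$ with $R\in\Gamma$. In $SAT^H(\Gamma)$, Horn clauses are allowed as well.*

Both problems are in NP: guess a cell for each constraint and a satisfied inequality for each clause, and look for a negative cycle.

Let $\langle\Gamma\rangle$ be the family of sets definable from $\Gamma$ and atoms by conjunction and existential quantification. By Fourier–Motzkin elimination, these sets are relations. Finitely many of them can be added to $\Gamma$ without changing the complexity.

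A *max-atom* is a constraint $x\le\max(y,z)+c$ with integer $c$. Satisfiability of conjunctions of max-atoms is polynomial-time equivalent to solving mean-payoff games [19, 3, 1]. We write $\mathrm P^{\mathrm{MPG}}$ for polynomial time with an oracle for this problem.

This class lies in NP $\cap$ coNP [25]. The preprint [22] solves the games in quasipolynomial time, and the preprint [26] reports strongly polynomial bounds. Given a polynomial algorithm for the games, $\mathrm P^{\mathrm{MPG}}$ is PTIME. None of our proofs depends on these preprints.

## 3. PERTURBED OPERATIONS

Let $\tau$ be binary maximum, binary minimum, or ternary median (med), applied coordinatewise. Let $k$ be its arity.

DEFINITION 3.1. *For points $a^1,\dots,a^k$ with $m=\tau(a^1,\dots,a^k)$, put*

$$\tau^{lin}_\varepsilon=m+\sum_{j=1}^k\varepsilon^j\,(a^j-m),\qquad \tau^{sgn}_\varepsilon=m+\sum_{j=1}^k\varepsilon^j\operatorname{sgn}(a^j-m),$$

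*where* sgn *is taken coordinatewise. The operation $\tau^{lin}$* preserves *$R$ if, for all $a^1,\dots,a^k\in R$, the point $\tau^{lin}_\varepsilon$ lies in $R$ for all sufficiently small $\varepsilon>0$. Preservation by $\tau^{sgn}$ is defined likewise. The operation $\tau$ preserves $R$ if $R$ is closed under it.*

An operation preserves $\Gamma$ if it preserves every member of $\Gamma$.

EXAMPLE 3.2. *Consider the six operations $\max$, $\max^{sgn}$, $\max^{lin}$, $\min$, $\min^{sgn}$, $\min^{lin}$. Among them:*

- *only $\max$ preserves $x\le y\vee x\le z$;*
- *only $\max^{sgn}$ preserves $(x\le y\vee x<z)\wedge u\ne w$;*
- *only $\max^{lin}$ preserves $(x<y\vee x<z)\wedge(u\ne w\vee u'\ne w')$.*

The substitution $x\mapsto-x$ exchanges the max and min operations, so the six classes are pairwise incomparable. By this symmetry, we never treat min separately in the proofs.

LEMMA 3.3. *a) For a wall $\ell=0$ and small $\varepsilon$, the sign of $\ell(\tau^{lin}_\varepsilon)$ is that of the first nonzero number among $\ell(m),\ell(a^1),\dots,\ell(a^k)$. It is zero if there is none.*

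*b) If one of the operations preserves $\Gamma$, it preserves every $S\in\langle\Gamma\rangle$, and $\overline S$ is closed under the corresponding $\tau$.*

*c) It is decidable whether a given operation preserves a given relation.*

## 4. CLASSIFYING CONSTRAINT LANGUAGES

### 4.1 Lower Bounds

We first ignore boundary points. Say that $\Gamma$ has *type $\tau$* if $\overline S$ is closed under $\tau$ for every $S\in\langle\Gamma\rangle$.

PROPOSITION 4.1. *If $\Gamma$ has none of the types* max*,* min*,* med*, then $SAT(\Gamma)$ is NP-hard.*

The main work is to pass from closures to the relations themselves. Say that $R$ has the *segment property* if, for all $a,b\in R$, we have $(1-\varepsilon)b+\varepsilon a\in R$ for all small $\varepsilon>0$.

LEMMA 4.2. *If $\Gamma$ has type $\tau$ and $R\in\Gamma$ has the segment property, then $\tau^{lin}$ preserves $R$.*

A relative relation without the segment property lets us force an equation only when a variable is large. This restricts every other relation of $\Gamma$.

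PROPOSITION 4.3. *Let $\Gamma$ be a set of relative relations of type* max*. Suppose that some member of $\Gamma$ lacks the segment property. Then*

$$\text{for all }R\in\Gamma\text{ and }a,b\in R:\quad\max(a+t,b)\in R\ \text{ for all but finitely many }t.\tag{1}$$

PROPOSITION 4.4. *Let $\Gamma$ be a set of relative relations that satisfies (1). Then $\max$ preserves $\Gamma$, or $\max^{sgn}$ preserves $\Gamma$, or $SAT(\Gamma)$ is NP-hard.*

With absolute dates we cannot translate solutions. Disjunctions of disequations take over that role. Let $N_3$ be the relation $x_1\ne y_1\vee x_2\ne y_2\vee x_3\ne y_3$.

PROPOSITION 4.5. *If $\Gamma$ contains $N_3$ and has type $\tau$, then $\tau^{lin}$ preserves $\Gamma$ or $SAT(\Gamma)$ is NP-hard.*

### 4.2 Algorithms

PROPOSITION 4.6. *a) If $\tau$ preserves $\Gamma$, then $SAT(\Gamma)\in\mathrm P^{\mathrm{MPG}}$.*

*b) If $\tau^{lin}$ preserves $\Gamma$, then $SAT^H(\Gamma)\in\mathrm P^{\mathrm{MPG}}$.*

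*c) If $\Gamma$ consists of relative relations and $\max^{sgn}$ preserves it, then $SAT(\Gamma)\in\mathrm P^{\mathrm{MPG}}$.*

Part a) rests on known techniques [7, 6]. Part b) repeatedly discovers equations that hold in all solutions. This is not enough for part c), where an equation may be forced only while some variable is large. There we introduce one relaxed solution for each cell of each constraint and link these solutions by max-atoms. We then take their maximum and break ties according to which relaxed solutions attain it.

### 4.3 The Main Theorems

THEOREM 4.7. *Let $\Gamma$ be a finite set of relative relations. If one of $\max$, $\max^{sgn}$, $\max^{lin}$, $\min$, $\min^{sgn}$, $\min^{lin}$ preserves $\Gamma$, then $SAT(\Gamma)\in\mathrm P^{\mathrm{MPG}}$. Otherwise $SAT(\Gamma)$ is NP-complete.*

THEOREM 4.8. *Let $\Gamma$ be any finite set of relations. If one of $\max^{lin}$, $\min^{lin}$, $\operatorname{med}^{lin}$ preserves $\Gamma$, then $SAT^H(\Gamma)\in\mathrm P^{\mathrm{MPG}}$. Otherwise $SAT^H(\Gamma)$ is NP-complete, and so is its special case $SAT(\Gamma\cup\{N_3\})$.*

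The games cannot be avoided. All three max operations preserve $x<\max(y,z)$. A system of max-atoms in $n$ variables is equisatisfiable with the constraints $x<\max(y,z)+c+1/n$, because a simple cycle has at most $n$ edges.

## 5. CERTAIN ANSWER COMPUTATION

We recall the framework of [20]. An RDF$^i$ database is a pair $D=(G,\phi)$. Here $G$ is a finite set of triples, each with a condition, and $\phi$ is a global constraint. The object of a triple may be a rational number or an *e-literal*, which stands for an unknown rational. A valuation $v$ of the e-literals yields the RDF graph $v(G)$ of those triples whose conditions it satisfies.

We consider CONSTRUCT queries

$$q=\big(E,\ (B_1\ \mathrm{FILTER}\ F_1)\ \mathrm{UNION}\cdots\mathrm{UNION}\ (B_r\ \mathrm{FILTER}\ F_r)\big).$$

The template $E$ has no blank nodes, and $q$ has no e-literals. Each $B_i$ is an AND of triple patterns. *Special* variables range over numbers and occur only as objects, while *normal* variables range over the other RDF terms. Each $F_i$ is a Boolean combination of atoms over the special variables of $B_i$.

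These queries are monotone. A triple is therefore a certain answer exactly when it belongs to $[\![q]\!]_{v(G)}$ for every $v$ that satisfies $\phi$. For fixed $q$, the *certainty problem* asks whether all triples of a given graph are certain answers over a given database.

DEFINITION 5.1. *A database is* simple *if $\phi$ is a conjunction of atoms and all conditions are true. It is* Horn *if $\phi$ is a conjunction of Horn clauses and all conditions are conjunctions of equations.*

*A query is* relative *if its filters use only relative atoms, its triple patterns contain no numbers, and $E$ contains no special variable. It is* plain *if $E$ is one ground triple, the predicates of all its triple patterns are distinct IRIs, and the patterns of each $B_i$ are connected through shared normal variables.*

DEFINITION 5.2. *Let $o_1,\dots,o_n$ be the objects of $B_i$ that are special variables or numbers, listed with repetitions. Let $R_i$ be the set of $x\in\mathbb Q^n$ such that no assignment satisfying $F_i$ turns $(o_1,\dots,o_n)$ into $x$. Put $\Gamma_q=\{R_1,\dots,R_r\}$.*

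Thus $R_i$ says that a join or the filter fails. For $n=0$ it is just a truth value. If $q$ is relative, so is each $R_i$.

PROPOSITION 5.3. *For relative $q$, the certainty problem over simple databases is decidable in polynomial time with an oracle for $SAT(\Gamma_q)$. For arbitrary $q$, the same holds over Horn databases with $SAT^H(\Gamma_q)$. In both cases, if $q$ is plain, the satisfiability problem reduces to the complement of the certainty problem.*

### 5.1 Data Complexity Results

THEOREM 5.4. *a) Let $q$ be relative. If one of the six operations of Theorem 4.7 preserves $\Gamma_q$, the certainty problem over simple databases is in $\mathrm P^{\mathrm{MPG}}$. If none does and $q$ is plain, it is coNP-complete.*

*b) Let $q$ be any query of the above form. If one of the three operations of Theorem 4.8 preserves $\Gamma_q$, the certainty problem over Horn databases is in $\mathrm P^{\mathrm{MPG}}$. If none does and $q$ is plain, it is coNP-complete.*

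EXAMPLE 5.5. *Consider the plain query "Is there an incident whose dates $x,y,z,u,w$ satisfy $F$?", where the dates are five properties of one subject.*

| Filter $F$ | Simple databases | Horn databases |
|---|---|---|
| $x-y\ge3\wedge x-z\ge5$ | $\mathrm P^{\mathrm{MPG}}$ | $\mathrm P^{\mathrm{MPG}}$, by $\max^{lin}$ |
| $x-y>3\wedge x-z>5$ | $\mathrm P^{\mathrm{MPG}}$, by $\max$ | coNP-complete |
| $(x-y>3\wedge x-z\ge5)\vee u=w$ | $\mathrm P^{\mathrm{MPG}}$, by $\max^{sgn}$ | coNP-complete |
| $(x-y>3\wedge x-z>5)\vee u=w$ | coNP-complete | coNP-complete |
| $0\le x-y\le1$ | coNP-complete | coNP-complete |
| $(x\ge0\wedge y\ge0)\vee(x\le0\wedge y\le0)$ | $\mathrm P^{\mathrm{MPG}}$ | $\mathrm P^{\mathrm{MPG}}$, by $\operatorname{med}^{lin}$ |

## 6. RELATED WORK

[24, 17] give tractable cases of query answering over indefinite order and constraint data. For metric time, the known easy extensions of simple temporal networks include Horn clauses [14, 16], restricted disjunctions of bounds [18, 10], and AND/OR precedence constraints [19]. [7] relates max-closed semilinear constraints to games. [6] solves median-closed semilinear constraints in polynomial time and shows that this class is maximal.

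The closest classification is [5], which settles all constraint languages definable from the order of $\mathbb Q$ alone. Our $\max^{sgn}$ and $\max^{lin}$ are metric counterparts of the duals of its operations *mi* and *ll*. The split between (1) and the segment property parallels its split between the operations *pp* and *ll*. Its algorithms do not handle numerical distances, and we do not use its theorem.

[8], with corrections in [23], classifies the finite languages definable in $(\mathbb Z,<)$. There, strict inequalities can be replaced by weak ones, and adding $\ne$ to difference constraints is already NP-hard. [4] classifies the semilinear extensions of full linear programming, where only essentially convex relations remain tractable.

Three of our techniques have earlier models. Proposition 4.1 follows the idea of the maximality arguments in [13, 6]. The propagation of equations in Proposition 4.6 b) is the independence method of [14, 16, 9]. Using one copy of the variables per disjunct, as in Proposition 4.6 c), is familiar from disjunctive programming [2].

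## 7. FUTURE WORK

Three cases remain open: 1) filters with absolute dates over simple databases, 2) networks that offer only equations and strict inequalities, where a metric version of the class *mx* of [5] has to be considered, and 3) lower bounds for individual queries that are disconnected or repeat a predicate.

## 8. REFERENCES

[1] A. Atserias and E. Maneva. Mean-payoff games and propositional proofs. In *ICALP*, 2010.

[2] E. Balas. Disjunctive programming. *Ann. Discrete Math.*, 5, 1979.

[3] M. Bezem, R. Nieuwenhuis, and E. Rodríguez-Carbonell. The max-atom problem and its relevance. In *LPAR*, 2008.

[4] M. Bodirsky, P. Jonsson, and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *LMCS*, 8(4), 2012.

[5] M. Bodirsky and J. Kára. The complexity of temporal constraint satisfaction problems. *JACM*, 57(2), 2010.

[6] M. Bodirsky and M. Mamino. A polynomial-time algorithm for median-closed semilinear constraints. arXiv:1808.10068, 2018.

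[7] M. Bodirsky and M. Mamino. Tropically convex constraint satisfaction. *Theory Comput. Syst.*, 62(3), 2018.

[8] M. Bodirsky, B. Martin, and A. Mottet. Discrete temporal constraint satisfaction problems. *JACM*, 65(2), 2018.

[9] D. Cohen, P. Jeavons, P. Jonsson, and M. Koubarakis. Building tractable disjunctive constraints. *JACM*, 47(5), 2000.

[10] C. Comin and R. Rizzi. On restricted disjunctive temporal problems: faster algorithms and tractability frontier. arXiv:1805.02183, 2018.

[11] R. Dechter, I. Meiri, and J. Pearl. Temporal constraint networks. *AIJ*, 49, 1991.

[12] T. Imielinski and W. Lipski. Incomplete information in relational databases. *JACM*, 31(4), 1984.

[13] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *AIJ*, 79(2), 1995.

[14] P. Jonsson and C. Bäckström. A unifying approach to temporal constraint reasoning. *AIJ*, 102(1), 1998.

[15] M. Koubarakis. The complexity of query evaluation in indefinite temporal constraint databases. *Theor. Comput. Sci.*, 171, 1997.

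[16] M. Koubarakis. Tractable disjunctions of linear constraints: basic results and applications to temporal reasoning. *Theor. Comput. Sci.*, 266, 2001.

[17] M. Koubarakis and S. Skiadopoulos. Querying temporal and spatial constraint networks in PTIME. *AIJ*, 123, 2000.

[18] T. K. S. Kumar. On the tractability of restricted disjunctive temporal problems. In *ICAPS*, 2005.

[19] R. H. Möhring, M. Skutella, and F. Stork. Scheduling with AND/OR precedence constraints. *SIAM J. Comput.*, 33(2), 2004.

[20] C. Nikolaou and M. Koubarakis. Incomplete information in RDF. arXiv:1209.3756, 2012.

[21] C. Nikolaou and M. Koubarakis. Querying incomplete information in RDF with SPARQL. *AIJ*, 237, 2016.

[22] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

[23] L. Pieper. Discrete temporal CSPs et al. arXiv:2610.21967, 2026.

[24] R. van der Meyden. The complexity of querying indefinite data about linearly ordered domains. In *PODS*, 1992.

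[25] U. Zwick and M. Paterson. The complexity of mean payoff games on graphs. *Theor. Comput. Sci.*, 158, 1996.

[26] Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

# APPENDIX

Section A proves Lemma 3.3. Sections B and C prove the lower and upper bounds, and Section D derives the main theorems. Section E treats certain answers.

We often use two facts without comment. First, $\langle\Gamma\rangle$ is closed under translating each coordinate by its own rational constant. Second, near a point $p$, membership in a relation depends only on the signs at the walls through $p$.

## A. PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.3

a) Since $\ell$ is affine, $\ell(\tau^{lin}_\varepsilon)=\ell(m)+\sum_j\varepsilon^j(\ell(a^j)-\ell(m))$. The claim follows.

b) The operation $\tau$ is monotone and commutes with adding a constant, so it preserves atoms. So does $\tau^{lin}$, whose value is a convex combination of $m$ and the $a^j$.

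For $\tau^{sgn}$, only an atom $x_i-x_l\le c$ that is tight at $m$ needs checking. In that case $a^j_i-m_i\le a^j_l-m_l$ for every $j$, and sgn is monotone.

Preservation clearly passes to conjunctions and projections. Letting $\varepsilon\to0$ and using the continuity of $\tau$ shows that $\overline S$ is closed under $\tau$.

c) At each wall of $R$, the value of $\ell$ on the result is a polynomial in $\varepsilon$ whose coefficients are piecewise linear in the arguments. Its eventual sign is that of the first nonzero coefficient. Preservation is therefore a sentence of the decidable theory of $(\mathbb Q,+,<,1)$. □

## B. PROOFS FOR SECTION 4.1

### B.1 Proof of Proposition 4.1

**Obstructions.** Fix $\tau$. Take $S\in\langle\Gamma\rangle$ and $a^1,\dots,a^k\in\overline S$ with $m=\tau(a^1,\dots,a^k)\notin\overline S$.

For a coordinate $i$ and a sign $\sigma=\pm1$, consider the bound $\sigma x_i\ge\sigma m_i-\delta$. Call a set of pairs $(i,\sigma)$ *blocked* if, for some $\delta>0$, no point of $S$ satisfies all its bounds. The set of all pairs is blocked. Fix a minimal blocked set $J$ and a $\delta$ that blocks it.

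A set is not blocked if some $a^j$ satisfies its bounds with $\delta=0$. For max, this applies to every set with at most one positive pair, so $J$ has two positive pairs. For min, $J$ has two negative pairs. For med, each bound holds at two of the three points, so $|J|\ge3$.

Choose $k$ such pairs $(i_s,\sigma_s)$ from $J$. Let $D$ be the set of $z\in\mathbb Q^k$ for which some $x\in S$ satisfies the remaining bounds of $J$ and $\sigma_sx_{i_s}\ge z_s$ for all $s$. Put $\theta_s=\sigma_sm_{i_s}-\delta$. Then:

- $D$ is downward closed, and $\{y:(\sigma_sy_s)_s\in D\}\in\langle\Gamma\rangle$.
- $\theta\notin D$.
- For each $s$, some point of $D$ equals $\theta+\delta/2$ in all coordinates other than $s$. This follows from the minimality of $J$.

**Boolean variables.** Take $\tau=\max$ and intersect $D$ with $z\le\theta+\delta/2$. Each cell contained in $D$ is closed under max, so it has points arbitrarily near its coordinatewise supremum. Hence $D$ contains the open quadrants below these finitely many suprema, and it is contained in the union of the closed ones.

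There are at least two maximal suprema, since a single one would exceed $\theta$ in both coordinates. Take two consecutive maximal suprema $(\alpha,\beta')$ and $(\alpha',\beta)$, with $\alpha<\alpha'$ and $\beta<\beta'$. Moving $(\alpha,\beta)$ to the origin gives $N\in\langle\Gamma\rangle$ such that, on some square $(-\rho,\rho)^2$,

$$(x<0\vee y<0)\ \Rightarrow\ N(x,y)\ \Rightarrow\ (x\le0\vee y\le0).$$

From $\tau=\min$ we get a relation $O$ with the reverse inequalities. We may use the same $\rho$ for both.

Put $\eta=\rho/2$. Given a 3SAT formula, impose for each propositional variable $p$

$$N(x_p,x_{\neg p})\wedge O(x_p-\eta,\,x_{\neg p}-\eta),\qquad x_p,x_{\neg p}\in(-\eta,2\eta).$$

Then one of the two values is at least $\eta$ and the other is at most $0$. Call the literal with the larger value true. For every $\gamma\in(0,\eta)$, the values $\eta+\gamma$ and $-\gamma$ are allowed in either order.

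**Clauses.** Now let $D,\theta,\sigma$ come from $\tau=\operatorname{med}$. The interior $D^\circ$ omits $\theta$, and it contains every point below $\theta$ that has a sufficiently small coordinate. So $\theta-\eta\mathbb N^3$ has a minimal point $q'$ outside $D^\circ$. For each unit vector $e_s$ we have $q'-\eta e_s\in D^\circ$.

For small $\gamma>0$, the point $q=q'+\gamma$ therefore satisfies

$$q\notin D,\qquad q+\gamma-\eta e_s\in D\quad(s=1,2,3).$$

For a clause $\lambda_1\vee\lambda_2\vee\lambda_3$, require $z\in D$, where

$$z_s=q_s+x_{\neg\lambda_s}-\eta\ \text{ if }\sigma_s=1,\qquad z_s=q_s-x_{\lambda_s}\ \text{ if }\sigma_s=-1.$$

This constraint belongs to $\langle\Gamma\rangle$. A false literal gives $z_s\ge q_s$, so three false literals violate it.

Conversely, encode a satisfying assignment by the values $\eta+\gamma$ and $-\gamma$. Then $z_s=q_s+\gamma$ for a false literal and $z_s=q_s-\eta-\gamma$ for a true one, so $z\in D$. □

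### B.2 Proof of Lemma 4.2

Let $a^1,\dots,a^k\in R$ and $m=\tau(a^1,\dots,a^k)$. Let $A$ be the intersection of those walls of $R$ that contain all the $a^j$. An empty intersection is the whole space.

Apply the maps $x\mapsto(1-\varepsilon_j)x+\varepsilon_ja^j$ for $j=1,\dots,k$ in turn, and call their composition $\kappa$. Choose each $\varepsilon_j>0$ so small that two conditions hold. The current images of $a^1,\dots,a^k$ must stay in $R$, which the segment property allows. Also, no wall function that is nonzero at the current image of $m$ may change sign.

The map $\kappa$ acts increasingly on each coordinate, so it commutes with $\tau$. Since $\Gamma$ has type $\tau$, we get $\kappa(m)\in\overline{R\cap A}$.

The sign of $\ell(\kappa(m))$ is that of the first nonzero number among $\ell(m),\ell(a^1),\dots,\ell(a^k)$. So every wall of $R$ through $\kappa(m)$ contains $A$, and nearby points of $A$ lie in the cell of $\kappa(m)$. This cell therefore meets $R$ and is contained in it. By Lemma 3.3 a), it is the cell of $\tau^{lin}_\varepsilon$. □

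### B.3 Proof of Proposition 4.3

**Step 1: an equation that holds only locally.** Let $a,b$ witness that $R_0\in\Gamma$ lacks the segment property. List the walls of $R_0$ that contain $b$ but not $a$ as $\ell_1=0,\dots,\ell_r=0$, oriented so that $\ell_s(a)>0$.

Let $S_0$ be the intersection of $R_0$ with all half-spaces $\ell_s\ge0$ and with all walls of $R_0$ that contain both points. Let $S_s=S_0\cap\{\ell_1>0,\dots,\ell_s>0\}$.

A point of $S_r$ near $b$ would lie in the cell of $(1-\varepsilon)b+\varepsilon a$, which is outside $R_0$. So $b\in\overline{S_0}\setminus\overline{S_r}$. Choose $s$ with $b\in\overline{S_{s-1}}\setminus\overline{S_s}$, and then a point $c\in S_{s-1}\setminus\overline{S_s}$.

Put $S=S_{s-1}$ and $\ell=\ell_s$. The relation $S$ is relative and contains $a$. We have $\ell(a)>0$, while $\ell$ vanishes on all points of $S$ near $c$. Translate coordinates so that $c=0$. Then $\ell(u)=u_i-u_j$ for some $i,j$.

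**Step 2: a conditional inequality.** Define

$$C=\{(x,y):\exists u\in S\ \ (u\le0,\ u_i=x,\ u_j\le y)\}.$$

This set is closed under increasing $y$ and under decreasing both coordinates by the same amount. Translates of $c$ show that it contains every $(x,y)$ with $x\le\min(y,0)$. A translate of $a$ gives a point with $y<x$. Let $\theta$ be the supremum of $x$ over the points of $C$ with $y<x$. It is rational, because $C$ is a relation.

We claim that $\theta<0$. Suppose that $u\in S$, $u\le0$, $u_j<u_i$ and $u_i>-\eta$. Then $\max(u+\eta,c)$ lies in $\overline S$, is within $\eta$ of $c$, and has $\ell>0$. For small $\eta$ this contradicts Step 1.

The set $C$ has points with $y<x<\theta$ arbitrarily near $(\theta,\theta)$, so it contains all such points in a neighborhood. Move $(\theta,\theta)$ to the origin. On some square $(-\rho,\rho)^2$ we now have

$$(x\le y\vee x<0)\ \Rightarrow\ C(x,y)\ \Rightarrow\ (x\le y\vee x\le0).\tag{2}$$

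**Step 3: making blocks of coordinates rigid.** Let $R\in\Gamma$ and $p,q\in R$. Let $I,J$ be sets of coordinates with $0<p_i-q_i<\rho$ on $I$ and $0<q_j-p_j<\rho$ on $J$. We claim that $R$ has points $u$ arbitrarily near $\max(p,q)$ such that $u-p$ is constant on $I$ and $u-q$ is constant on $J$.

Choose $\eta>0$ smaller than all these differences. Add to $R(u)$ the constraints

$$C(u_i-p_i+\eta,\ u_{i'}-p_{i'}+\eta)\qquad(i,i'\in I),$$

and the corresponding constraints for $q$ and $J$. By (2), both $p$ and $q$ satisfy all of them. Since $\Gamma$ has type max, there are solutions arbitrarily near $\max(p,q)$. At such solutions all arguments of $C$ are near $\eta>0$. So (2) gives $u_i-p_i\le u_{i'}-p_{i'}$ for all $i,i'\in I$, and likewise on $J$. This proves the claim.

**Step 4: conclusion.** Let $a,b\in R$ differ in every coordinate. Put $m=\max(a,b)$, $A=\{i:a_i>b_i\}$ and $B=\{i:b_i>a_i\}$. Take a small $\eta>0$ and a point $q\in R$ very near $m-\eta\in\overline R$.

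Step 3 for $a,q$, with $I=A$ and $J=\emptyset$, gives $p\in R$. This point is near $m$ on $A$ and near $m-\eta$ on $B$, and $p-m$ is constant on $A$. Exchanging $A$ and $B$ gives a point $p'$.

Step 3 for $p,p'$, with $I=A$ and $J=B$, gives $u\in R$ such that $u-m$ is a constant $\alpha$ on $A$ and a constant $\beta$ on $B$. Both constants can be made arbitrarily small. Then $\max(a+\alpha-\beta,b)=u-\beta\in R$.

For arbitrary $a,b\in R$, this argument applies to $a+t$ and $b$ for all but finitely many $t$. Hence $\{t:\max(a+t,b)\in R\}$ is dense. It is a finite union of intervals and points, so its complement is finite. □

### B.4 Proof of Proposition 4.4

For $R\in\Gamma$ and $a,b\in R$, put $m=\max(a,b)$. Define $L(x,e,y)$ to hold if we obtain a point of $R$ by adding to $m$ the number $x$ where $a_i>b_i$, the number $e$ where $a_i=b_i$, and the number $y$ where $a_i<b_i$.

Then $L\in\langle\Gamma\rangle$, and near the origin $L$ depends only on the order of its arguments. By (1), $R$ contains $\max(a-t,b)$ and $\max(a,b-t)$ for small $t>0$. So $L$ contains the orders $x<e=y$ and $y<e=x$.

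Suppose that $a,b$ witness that $\max^{sgn}$ does not preserve $R$. Then $L$ omits the order $y<x<e$. It also omits every point $(-\alpha,0,-\beta)$ with small $\alpha,\beta>0$. Otherwise we could apply (1) to the points of $R$ given by $(0,0,-2\beta)$ and $(-\alpha,0,-\beta)$. This would give $(-\eta,0,-\beta)\in L$ for small $\eta>0$, which has the omitted order.

If $a,b$ instead witness that max does not preserve $R$, then $L$ omits $x=e=y$.

Now suppose that neither operation preserves $\Gamma$. Intersect the two resulting relations with each other and with $x\le e\wedge y\le e$. We obtain $X\in\langle\Gamma\rangle$ such that, on some cube $(-\rho,\rho)^3$,

$$X(x,e,y)\iff x\ne y\ \wedge\ e=\max(x,y).$$

We reduce from 3SAT, with all variables restricted to $(-\rho,0]$. For each propositional variable impose $X(x_p,0,x_{\neg p})$, and call the literal with value $0$ true. For a clause $\lambda_1\vee\lambda_2\vee\lambda_3$, take fresh variables and impose

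$$X(y_1,0,e)\wedge X(y_2,e,y_3)\wedge\bigwedge_s y_s\le x_{\lambda_s}.$$

This forces $\max(y_1,y_2,y_3)=0$, so some literal is true.

Conversely, give false literals the value $-\rho/4$. In each clause put $y_s=0$ for one true literal, give the other two $y$'s the values $-\rho/2$ and $-3\rho/4$, and put $e=\max(y_2,y_3)$. All constraints then hold. □

### B.5 Proof of Proposition 4.5

Since $N_3\in\Gamma$, every disjunction of at most three negated equations belongs to $\langle\Gamma\rangle$.

**Step 1: covers by walls.** Suppose that some $S\in\langle\Gamma\rangle$ is covered by finitely many walls but by no single one of them. Take a minimal subcover $h_1,\dots,h_r$ and remove $h_3,\dots,h_r$ from $S$. The remainder $S'$ lies in $h_1\cup h_2$. It has a point outside $h_1$ and a point outside $h_2$.

Represent each propositional variable $p$ by a tuple in $S'$. Read $p$ as "the tuple is outside $h_1$" and $\neg p$ as "the tuple is outside $h_2$". Either can hold, but not both. Each 3SAT clause becomes a disjunction of three negated equations, so $SAT(\Gamma)$ is NP-hard. From now on, assume that no such $S$ exists.

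**Step 2: avoiding walls.** Let $S\in\langle\Gamma\rangle$, $a^1,\dots,a^k\in S$ and $m=\tau(a^1,\dots,a^k)$. Consider finitely many walls, each of which misses some $a^j$. We claim that every open box $U$ around $m$ contains a point of $S$ outside all these walls.

Otherwise, by Step 1, the nonempty set $S\cap U$ lies in one of them, say $h$. The set of $k$-tuples of points of $S$ that do not all lie in $h$ belongs to $\langle\Gamma\rangle$. It contains the $k$ cyclic shifts of $(a^1,\dots,a^k)$. Applying $\tau$ to these shifts gives $(m,\dots,m)$, which must lie in its closure. So $S\cap U$ has a point outside $h$, a contradiction.

**Step 3: the median.** Let $a,b\in R\in\Gamma$. Define $S_0$ and $\ell_1,\dots,\ell_r$ from $R,a,b$ as in Step 1 of B.3. Step 2 for the triple $(a,b,b)$ gives points of $S_0$ arbitrarily near $b$ at which all $\ell_s$ are positive. They lie in the cell of $(1-\varepsilon)b+\varepsilon a$. So $R$ has the segment property, and Lemma 4.2 applies.

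**Step 4: the maximum.** Let $a,b\in R\in\Gamma$ and $m=\max(a,b)$. Count the walls $x_i=m_i$ among the walls of $R$.

Call a wall through $m$ *one-sided* if it can be oriented so that $\ell(a),\ell(b)\ge0$. Obtain $S$ from $R$ by imposing $\ell\ge0$ for each one-sided wall, and $\ell=0$ if it contains both $a$ and $b$. Then $a,b\in S$, and every point of $S$ is at most $m$. Let $W$ be the set of one-sided walls that miss $a$ or $b$.

Step 2 gives $q\in S$ near $m$ and outside all walls of $W$. Step 2 for the pair $(a,q)$ then gives $u\in S$ outside these walls and arbitrarily near $\max(a,q)$. We check that $u$ has the signs described in Lemma 3.3 a).

- On a wall that misses $m$, this holds because $u$ is near $m$.
- On a one-sided wall, it holds by construction.
- Any other wall can be written $\ell=x_i-x_j-c$ with $\ell(a)>\ell(m)=0>\ell(b)$. Then $a_j<m_j$ and $b_i<m_i$, so $a_i=m_i$. The wall $x_j=m_j$ belongs to $W$, so $q_j<m_j$. Hence $\ell(\max(a,q))>0$, and therefore $\ell(u)>0$.

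Thus $\max^{lin}_\varepsilon(a,b)$ lies in the cell of $u$, which is contained in $R$. □

## C. PROOFS FOR SECTION 4.2

### C.1 Proof of Proposition 4.6 a)

For med we use [6]. It shows that every median-closed semilinear relation is a conjunction of binary clauses called bends. It also shows that satisfiability of conjunctions of bends, with coefficients in binary, is in PTIME. Atoms are bends.

For max, write $\prec$ for either $<$ or $\le$. A *max-clause* is a disjunction of lower bounds $d\prec z$ and of atoms $x\prec y+c$ that all have the same variable $x$ on the left. Here $y$ may be $x_0$. Max-clauses are closed under max.

For a relation $S\subseteq\mathbb Q^n$, put

$$S^{\max}=\bigcap_{i=1}^n\{u:\exists r\in S\ (r\le u,\ r_i=u_i)\}.$$

This is the set of maxima of finitely many points of $S$.

To describe the $i$th set of the intersection, eliminate $r$ separately for each cell of $S$. Every resulting atom is a sum of given atoms, so each $u_j$ with $j\ne0,i$ occurs only on the larger side. The atoms thus have the form $u_i\prec u_j+c$ or $d\prec u_j$. Distributing the union over the conjunctions writes $S^{\max}$ as a conjunction of max-clauses. If max preserves $S$, then $S=S^{\max}$. It remains to solve systems of max-clauses.

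First suppose that lower bounds occur only as unit clauses. Treat $x_0$ as one more variable, so that there are $n+1$ variables. Scale all constants to multiples of $n+1$, and replace each $x<y+c$ by $x\le y+c-1$. For every choice of disjuncts this preserves satisfiability, because a simple cycle has at most $n+1$ edges. Auxiliary variables turn the result into max-atoms, so one oracle call suffices.

In general, let $\Sigma$ be the set of clauses that contain no lower bound. Reject if $\Sigma$ is unsatisfiable. If some lower bound is inconsistent with $\Sigma$, delete it from its clause and repeat.

When no more deletions are possible, take one solution of $\Sigma$, and one more for each remaining lower bound that satisfies this bound. Their maximum satisfies all clauses. □

### C.2 Proof of Proposition 4.6 b)

**Hulls.** For each relation $S$, the least superset $S^\tau$ that is closed under $\tau$ belongs to $\langle\{S\}\rangle$. For max this was shown in C.1.

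For med, let $S^{\operatorname{med}}$ consist of those $u$ for which every two of the bounds $x_i\ge u_i$ and $x_i\le u_i$ ($1\le i\le n$) hold together at some point of $S$. Each of these conditions is unary, or binary and monotone in each argument. It is therefore closed under med.

Moreover, every such $u$ lies in every med-closed superset $T$ of $S$. To see this, induct on the number of bounds. Given at least three bounds, take three points of $T$, each of which satisfies all but a different one. Their median satisfies all the bounds.

**Rules.** Let $R\in\Gamma$. For every intersection $A$ of walls of $R$, including the whole space, form the rule

$$x\in A\ \Rightarrow\ x\in(R\cap A)^\tau.$$

Points of $R$ satisfy all these rules. Conversely, suppose that $x$ satisfies them, and let $A$ be the intersection of the walls of $R$ through $x$. By Lemma 3.3 b), we have $x\in(R\cap A)^\tau\subseteq\overline{R\cap A}$. Nearby points of $A$ lie in the cell of $x$, so $x\in R$.

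Horn clauses are rules too. An instance thus becomes a polynomial number of rules whose premises are conjunctions of equations. The conclusions are atoms or come from a fixed finite set of relations. They are preserved by $\tau$ and, by Lemma 3.3 b), by $\tau^{lin}$.

**The algorithm.** Start with $\Sigma=\emptyset$. Whenever $\Sigma$ entails all equations in the premise of a rule, add its conclusion to $\Sigma$. Entailment of $\ell=0$ is tested by applying part a) to $\Sigma\wedge\ell>0$ and to $\Sigma\wedge\ell<0$. When no further rule fires, accept if and only if $\Sigma$ is satisfiable.

Rejection is correct because the instance entails $\Sigma$. Suppose that the algorithm accepts. For each unfired rule, some solution of $\Sigma$ violates an equation of its premise. Combine these solutions one at a time with $\tau^{lin}$, repeating an argument in the ternary case. The result still satisfies $\Sigma$. By Lemma 3.3 a), it violates each of the chosen equations. It therefore satisfies every rule. □

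### C.3 Proof of Proposition 4.6 c)

Treat $x_0$ as an ordinary variable. This is harmless, since a solution can be translated afterwards. All constraints, including the atoms, are now relative and preserved by $\max^{sgn}$. By adding equations, we may assume that no constraint repeats a variable. Let $V$ be the set of variables that occur.

**The lifted system.** Number by $1,\dots,M$ all pairs that consist of a constraint and a cell contained in its relation. We call such a pair a *cell of that constraint*, and write $V_\alpha$ for the variables of the constraint of cell $\alpha$.

Introduce unknown vectors $s^\alpha\in\mathbb Q^V$ and $r^{\alpha\beta}\in\mathbb Q^{V_\beta}$ for all $\alpha,\beta$. Impose the following conditions.

- **(L1)** The restriction of $s^\alpha$ to $V_\alpha$ lies in $\alpha$, and $r^{\alpha\beta}$ lies in $\beta$.
- **(L2)** $r^{\alpha\beta}_v\le s^\alpha_v$ and $r^{\alpha\beta}_v\le s^\beta_v$ for all $v\in V_\beta$.
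- **(L3)** For every $\alpha$, every constraint $R$, and every variable $v$ of $R$,
$$s^\alpha_v\le\max\big(\{0\}\cup\{r^{\alpha\beta}_v:\beta\text{ is a cell of }R\}\big).$$
- **(L4)** For every $v\in V$, some $s^\alpha_v$ is positive.

This is a system of max-clauses of polynomial size, so C.1 decides it. We show that it is satisfiable exactly when the instance is.

**From the instance to the lifted system.** Translate a solution $x$ so that all its coordinates are positive. Put $s^\alpha=x$ if $x$ lies in $\alpha$. Otherwise choose any $s^\alpha\le0$ that satisfies (L1), which is possible because cells are closed under translation.

Let $r^{\alpha\beta}$ be the restriction of $x$ if $x$ lies in both cells. Otherwise choose a point of $\beta$ low enough for (L2). All four conditions hold.

**From the lifted system to the instance.** Given a solution of the lifted system, put

$$m_v=\max_\alpha s^\alpha_v,\qquad J_v=\{\alpha:s^\alpha_v=m_v\},\qquad \delta_v=\varepsilon\sum_{\alpha\notin J_v}2^\alpha,\qquad u_v=m_v-\delta_v.$$

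Note that $\delta_v=\delta_w$ exactly when $J_v=J_w$, and that $\delta_w<\delta_v$ when $J_w\supsetneq J_v$. We show that $u$ is a solution for small $\varepsilon>0$. Fix a constraint $R$, and restrict all vectors to its variables.

Say that $v$ and $w$ are *tied in* a cell $\beta$ of $R$ if $x_v-x_w$ is constant on $\beta$. Let $B_v$ be the set of cells of $R$ that belong to $J_v$. Define

$$T_v=\{w:\text{for every }\beta\in B_v,\ \beta\in J_w\text{ and }w\text{ is tied to }v\text{ in }\beta\}.$$

*Claim 1. The set $B_v$ is nonempty, and $J_w\supseteq J_v$ for all $w\in T_v$.*

Let $\alpha\in J_v$. By (L4), $m_v>0$. So (L3) gives a cell $\beta$ of $R$ with $r^{\alpha\beta}_v\ge m_v$. By (L2), $r^{\alpha\beta}_v=s^\beta_v=m_v$, and hence $\beta\in B_v$.

Now let $w\in T_v$. Both $r^{\alpha\beta}$ and $s^\beta$ lie in $\beta$, and they agree at $v$. Since $w$ is tied to $v$, they also agree at $w$. Therefore $s^\alpha_w\ge r^{\alpha\beta}_w=s^\beta_w=m_w$, and $\alpha\in J_w$.

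*Claim 2. Some $p^v\in R$ satisfies $p^v\le m$, with equality exactly on $T_v$.*

For $\beta\in B_v$, take $s^\beta$ and lower all coordinates that are not tied to $v$ by the same small amount. The point stays in $\beta$. It equals $m$ exactly at those $w$ that are tied to $v$ in $\beta$ and have $\beta\in J_w$.

If $a,b\le m$, then $\max^{sgn}_{\varepsilon'}(a,b)\le m$, with equality exactly where both $a$ and $b$ equal $m$. Combining the points for all $\beta\in B_v$ in this way, with small enough $\varepsilon'$ at each step, proves the claim.

The points $p^v$ do not depend on $\varepsilon$. Choose $\varepsilon$ so small that every $\delta_w$ is less than every nonzero difference $m_w-p^v_w$, and that every wall of $R$ that misses $m$ also misses $u$.

Write $v\sim w$ if $J_v=J_w$ and $v,w$ are tied in every $\beta\in B_v$. This is an equivalence relation, and the class of $v$ is $\{w\in T_v:J_w=J_v\}$.

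*Claim 3. The point $q^v=p^v-\delta_v$ lies in $R$, equals $u$ on the class of $v$, and is strictly below $u$ elsewhere.*

It lies in $R$ because $R$ is relative. Equality on the class is immediate. If $w\in T_v$ lies outside the class, Claim 1 gives $J_w\supsetneq J_v$, so $\delta_w<\delta_v$. If $w\notin T_v$, then $q^v_w\le p^v_w<u_w$ by the choice of $\varepsilon$.

*Claim 4. There are points of $R$ arbitrarily near $u$ that differ from $u$ by a constant on each class.*

Combine the points $q^v$ with $\max^{sgn}$, one class at a time. We maintain a point of $R$ that differs from $u$ by an arbitrarily small constant on each treated class and is strictly below $u$ elsewhere.

By Claim 3, this point strictly exceeds the next $q^v$ on the treated classes, and $q^v$ strictly exceeds it on the class of $v$. So the operation selects a single argument on each of these classes and lowers it uniformly. On the other classes, the result stays strictly below $u$. This proves the claim.

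Finally, suppose that a wall $x_v-x_w=c$ of $R$ contains $u$. Then it contains $m$, so $\delta_v=\delta_w$ and $J_v=J_w$. For every $\beta\in B_v$, the point $s^\beta$ lies on this wall, and hence so does the whole cell $\beta$. Thus $v\sim w$.

It follows that the points of Claim 4 lie in the cell of $u$ once they are close enough to $u$. Hence $u\in R$. □

## D. PROOFS FOR SECTION 4.3

### D.1 Proof of Theorem 4.7

The upper bounds follow from Proposition 4.6. Suppose that none of the six operations preserves $\Gamma$. By Proposition 4.1, we may assume that $\Gamma$ has a type.

For relative relations, type med implies type max. Indeed, let $S\in\langle\Gamma\rangle$. Replacing $x_0$ by a new variable $t$ in the definition of $S$ defines $\hat S=\{(t,x):x-t\in S\}$. The closure of $\hat S$ is closed under med and under translation. Since $\max(a,b)=\operatorname{med}(a,b,a+K)$ for large $K$, it is closed under max. So is its slice at $t=0$, which is $\overline S$.

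By symmetry, we may therefore assume that $\Gamma$ has type max. By Lemma 4.2, some member of $\Gamma$ lacks the segment property. Propositions 4.3 and 4.4 now give NP-hardness. □

### D.2 Proof of Theorem 4.8

The upper bound is Proposition 4.6 b). Suppose that none of the three operations preserves $\Gamma$. If $\Gamma\cup\{N_3\}$ has no type, apply Proposition 4.1. Otherwise apply Proposition 4.5. In both cases $SAT(\Gamma\cup\{N_3\})$ is NP-hard. It is a special case of $SAT^H(\Gamma)$, since $N_3$ is a Horn clause. □

## E. PROOFS FOR SECTION 5

### E.1 Proof of Proposition 5.3

Fix a triple $t$. A *candidate* consists of a branch $B_i$, one triple of $G$ for each pattern of $B_i$, and one triple of $E$ whose variables occur in $B_i$. We require that, apart from the values of numeric objects, the chosen triples match $B_i$ and the template triple produces $t$. Since $q$ is fixed, there are polynomially many candidates.

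For a candidate, let $\bar z$ list the numeric objects of the chosen triples in the order of Definition 5.2. A number among them is replaced by a variable that is fixed by atoms. Let $\chi$ be the conjunction of the conditions of these triples. If the object of the template triple is numeric, add to $\chi$ its equality with the object of $t$.

The candidate produces $t$ under a valuation exactly when $\chi$ holds and $R_i(\bar z)$ fails. Hence $t$ is not certain if and only if

$$\phi\ \wedge\bigwedge_{\text{candidates}}\big(\chi\Rightarrow R_i(\bar z)\big)$$

is satisfiable.

For a relative query over a simple database, each $\chi$ is a truth value, so this is an instance of $SAT(\Gamma_q)$.

Over a Horn database, $\chi$ is a conjunction of equations. If $R_i$ is empty, the implication is a Horn clause. Otherwise, replace it by $R_i(\bar z')$ with fresh variables $\bar z'$, together with the Horn clauses $\chi\Rightarrow z_j\le z'_j$ and $\chi\Rightarrow z'_j\le z_j$. This gives an instance of $SAT^H(\Gamma_q)$. One test for each triple decides the certainty problem.

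Now let $q$ be plain, and take an instance of the satisfiability problem. Its variables become e-literals, and its atoms or Horn clauses form $\phi$. For each constraint $R_i(\bar z)$, add to $G$ an unconditional copy of $B_i$. The copy has fresh IRIs in place of the normal variables and has $\bar z$ in place of $o_1,\dots,o_n$.

Since the predicates are distinct, each pattern can match only copies of itself. Since $B_i$ is connected through normal variables, every match stays within one copy. A valuation therefore produces the template triple exactly when it violates some constraint $R_i(\bar z)$. So this triple is certain if and only if the instance is unsatisfiable. □

### E.2 Proof of Theorem 5.4

Combine Proposition 5.3 with Theorems 4.7 and 4.8. For membership in coNP, guess a triple that is not certain and a certificate for the corresponding satisfiable instance from E.1. □
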